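# Exact Discrete-to-Continuous Sampling of Determinantal Point Processes from Finitely Many Data Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquard and Keriven showed that suitable subsamples of $n$ iid points approach a continuous determinantal point process (DPP) as $n\to\infty$. We determine when this limit can be reached exactly at a finite $n$. Consider a projection DPP with $m$ points on a compact metric space, and data drawn from a known non-atomic distribution $\mu$. Let $n^*$ be the least $n$ for which some selection rule, determinantal or not, returns a subset whose law, averaged over the data, is exactly that DPP. Let $h$ be the least exponent such that the DPP lies in every set $E$ with probability at least $\mu(E)^h$. We prove that $n^*\ge h$, that $n^*$ is finite whenever $h$ is, and that $n^*=(1+o(1))h$ when $h\gg m\log m$.

We apply this to three examples. The tensor-product orthogonal polynomial ensemble of the uniform measure on $[-1,1]^d$ needs $(1+o(1))m^2$ uniform points. For all large $m$, the eigenvalues of an $m\times m$ Haar unitary matrix can be selected from $m^2$ uniform points on the circle, and not from $m^2-1$. The harmonic ensemble of a smooth closed connected $d$-dimensional manifold needs $\Theta(m^{1+1/d})$ points, for any data density bounded above and below. The upper bounds are existence results.

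## 1. Introduction

Determinantal point processes are random point sets with repulsion, and a standard tool for subsampling data. Their strongest guarantees are proved on continuous spaces, while a practitioner can usually only choose among finitely many data points $X_n=\{x_1,\dots,x_n\}$.

Jaquard and Keriven [10] connect these two settings for iid data. They call a sequence of discrete DPPs on $X_n$ *weakly coherent* with a continuous DPP when the expectations of all linear statistics concentrate around their continuous values. They establish this property for orthogonal polynomial ensembles, for harmonic ensembles and on random graphs.

Their estimates contain a fluctuation of order at least $n^{-1/2}$, caused by the randomness of the data. They also contain a bias, which survives averaging over the data; an instance is the $1/n$ term in [10, Section 4.2]. As they observe, drawing the data and then subsampling it with a discrete DPP does not in general produce a DPP. We ask how far the bias can be reduced by any method.

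> *Can a subset of $n$ iid points have exactly the law of a continuous DPP, for a finite $n$ fixed in advance? If so, how large must $n$ be?*

One example can be read off the combinatorial interpretation of the Selberg integral [17, Exercise 1.11]. Draw $m^2$ independent uniform points in an interval, and name them $y_j$ for $j\le m$ and $z_{jk}$ for $j\ne k$. Let $\Omega$ be the event that each $z_{jk}$ lies between $y_j$ and $y_k$. Given $\Omega$, the $y_j$ have density proportional to $\prod_{j<k}(y_j-y_k)^2$, so they form the Legendre ensemble. Since $\Omega$ depends only on the relative order of the points, conditioning on it does not change the law of the unordered set. The Legendre ensemble is therefore a subset of $m^2$ iid points.

This construction relies on the order of the real line and on a polynomial density. The reason it cannot be improved is general. If all the data fall in a set $E$, then so does the selected subset $\mathcal S$, and hence
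$$\mathbf P(\mathcal S\subseteq E)\ \ge\ \mu(E)^n. \tag{1.1}$$
For the Legendre ensemble and a subinterval $E$, the left side equals $\mu(E)^{m^2}$.

### 1.1. Summary of contributions and outline

Let $n^*$ be the least $n$ for which exact selection is possible, and let $h$ be the least real exponent for which (1.1) holds for every $E$. Either may be infinite. Our main result says that (1.1) is, to first order, the only obstruction once $h\gg m\log m$.

**Theorem 1.1.** *Let $\mu$ be a non-atomic probability measure on a compact metric space, and let $\mathcal K$ be the kernel of an orthogonal projection of rank $m\geq1$ on $L^2(\mu)$. For the target $\mathrm{DPP}(\mathcal K,\mu)$ and iid data of law $\mu$,*
$$h\ \le\ n^*\ \le\ h+C\big(h^{2/3}L^{1/3}+L\big),\qquad L=m\log(2h),$$
*where $C$ is an absolute constant. In particular $n^*<\infty$ if and only if $h<\infty$, and $n^*/h\to1$ along any sequence of targets with finite $h$ and $h/(m\log 2m)\to\infty$.*

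We then compute or estimate $h$ for the two families of projection DPPs studied in [10].

| Target | Law of the data | Exact sample size $n^*$ |
|---|---|---|
| Legendre ensemble on $[-1,1]^d$, degree $<k$ in each variable, $m=k^d$ | uniform | $(1+o(1))\,m^2$ |
| Circular unitary ensemble, $m\ge10^9$ | uniform | exactly $m^2$ |
| Harmonic ensemble on a smooth closed connected $d$-manifold | density bounded above and below | $\Theta(m^{1+1/d})$ |

The lower bounds apply to every selection rule, including the discrete DPPs of [10]. The rules behind the upper bounds depend on $\mathcal K$ and $\mu$. We do not claim that they are determinantal or efficiently computable.

**Outline.**

- Section 2 recalls projection DPPs and stable polynomials.
- Section 3 defines $n^*$ and $h$, proves the lower bounds, and relates exactness to weak coherency.
- Section 4 proves a detailed version of Theorem 1.1.
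- Sections 5 and 6 treat the examples, and Section 7 discusses what remains open.
- Appendix A proves the Remez inequality used in Section 6.

### 1.2. Related work

**DPPs inside iid samples.** The closest result we know is due to Barthelmé, Tremblay and Amblard [1]; see also [4]. By running the algorithm of [9] with rejection sampling, they show that $2m\log m+3m\log(1/\delta)$ iid points of density $\mathcal K(x,x)/m$ contain a sample of the DPP with probability $1-\delta$, for $\delta<1/2$. Approximate selection is thus much cheaper than exact selection. Their bound diverges as $\delta\to0$, and we study the endpoint $\delta=0$. The recent works [19, 20] build discrete DPPs from continuous ones with the aim of variance reduction, rather than equality in law.

**Domination by independent processes.** Georgii and Yoo [6] dominate a DPP whose spectrum stays below $1$ by a Poisson process. Lyons and Steif [15] find the optimal dominating product measure for stationary DPPs on $\mathbf Z^d$. Launay, Galerne and Desolneux [12] construct a dominating Bernoulli process from an ordering of a finite ground set. Our Lemma 4.4 belongs to this line of work, and characterizes all dominating Poisson intensities for finitely many cells. Such results do not apply directly to a projection DPP on a compact space, because a Poisson sample can be empty.

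**Tools.** We use Strassen's coupling theorem [18] and stable polynomials [2, 16]. The inductions of Section 4.1 follow the Halmos–Vaughan proof of Hall's marriage theorem [7]. Section 4.3 combines Fekete points with a sample compression bound in the style of [13]. On manifolds we rely on the unique continuation estimates of [11, 14], combined as in [3].

### 1.3. Notations

Throughout, $\mathcal X$ is a compact metric space, $\mu$ is a non-atomic Borel probability measure on it, and $x_1,x_2,\dots$ are iid with law $\mu$. Sets and functions are Borel. We write $\mathbf N=\{0,1,\dots\}$ and $(k)_m=k(k-1)\cdots(k-m+1)$. An *$m$-subtuple* of a tuple consists of $m$ of its entries with distinct indices, in any order. Products and inequalities between vectors are coordinatewise.

## 2. Background on projection DPPs and stable polynomials

### 2.1. Projection DPPs

Let $\phi_1,\dots,\phi_m$ be orthonormal in $L^2(\mu)$, possibly complex-valued. Put $v=(\phi_1,\dots,\phi_m)^{T}$ and $\mathcal K(x,y)=\sum_k\phi_k(x)\overline{\phi_k(y)}$. The process $\mathcal P=\mathrm{DPP}(\mathcal K,\mu)$ is the law of $\mathcal S=\{y_1,\dots,y_m\}$, where the tuple $y$ has law
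$$\nu=\frac{\Delta}{m!}\,\mu^{\otimes m},\qquad \Delta(y)=\big|\det[v(y_1),\dots,v(y_m)]\big|^2 .$$
Write $G_E=\int_E vv^*\,d\mu$, so that $G_{\mathcal X}$ is the identity. Andréief's identity gives, for bounded $w$,
$$\mathbf E\prod_{y\in\mathcal S}w(y)=\det\int w\,vv^*\,d\mu. \tag{2.1}$$
In particular,
$$g(E):=\mathbf P(\mathcal S\subseteq E)=\det G_E .$$

### 2.2. Stable random vectors

Let $I$ be finite. A random vector $\xi\in\mathbf N^I$ is *stable* if $P(z)=\mathbf E\prod_i z_i^{\xi_i}$ is a polynomial that does not vanish when all $\operatorname{Im}z_i>0$. Its *hole function* is
$$f(A)=-\log\mathbf P(\xi_A=0)=-\log P(\mathbf 1_{I\setminus A}),\qquad A\subseteq I.$$
By the Gauss–Lucas and Hurwitz theorems, stability is preserved by differentiation and by the substitutions $z_i\mapsto\alpha+\beta z_i$ with $\alpha,\beta\ge0$, unless the result is identically zero. Hence marginals, independent thinnings, and conditionings on some of the coordinates are again stable.

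If $(Q_i)_{i\in I}$ is a partition of $\mathcal X$, the counts $\xi_i=|\mathcal S\cap Q_i|$ are stable. Indeed, (2.1) gives $P(z)=\det\sum_i z_iG_{Q_i}$, and this matrix has positive definite imaginary part when all $\operatorname{Im}z_i>0$.

We need one standard negative dependence inequality.

**Lemma 2.1.** *If $\xi$ is stable, $a$ is a multi-index and $0\le w\le w'$, then*
$$\partial^aP(w)\,P(w')\ \ge\ \partial^aP(w')\,P(w).$$

*Proof.* Let $R$ be $P$ or a nonzero derivative of $P$. Factoring $R$ in the variable $z_i$ shows that $\operatorname{Im}(\partial_iR/R)\le0$ when all $\operatorname{Im}z_j>0$. If $w$ has positive coordinates, then $R(w)>0$, and the inequality extends by continuity to $z=w+\mathrm ite_j$ for small $t>0$. Dividing by $t$ and letting $t\to0$ gives $\partial_j(\partial_iR/R)(w)\le0$.

Now $\partial^aP/P$ is either zero or a product of such nonnegative, nonincreasing ratios. This proves the claim for positive $w$, and continuity gives the rest. ∎

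## 3. Exact subsampling and the confinement exponent

### 3.1. Definitions and lower bounds

**Definition 3.1.** The *exact sample size* $n^*$ is the least $n$ for which $\mathcal S\sim\mathcal P$ and $X_n$ can be coupled so that $\mathcal S\subseteq X_n$ almost surely. The *confinement exponent* is
$$h=\sup_{0<\mu(E)<1}\frac{\log g(E)}{\log\mu(E)} .$$

The conditional law of $\mathcal S$ given the data is then an exact selection rule. Conversely, any exact rule defines such a coupling.

**Proposition 3.2.** *We have $m\le h\le n^*$.*

*Proof.* The second inequality is (1.1). For the first, take $E$ with $\mu(E)=1/2$. Replacing $E$ by its complement if needed, we have $\operatorname{tr}G_E\le m/2$, and so $g(E)\le2^{-m}$. ∎

Smoothness of the kernel forces a superlinear bound.

**Proposition 3.3.** *Suppose that an open subset of $\mathcal X$ is identified with a ball of $\mathbf R^d$ on which $\mu$ has a density bounded above and below. Suppose that on this ball $\phi_k=\chi u_k$, with $\chi$ bounded and every $u_k$ of class $C^\infty$. Then $h\ge m^{1+1/d}/(d+1)$. If $d=1$, then $h\ge m^2$.*

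*Proof.* Center the ball at $0$. Let $\sigma$ be the least possible sum of the degrees of $m$ distinct monomials in $d$ variables.

The function $\det[u_k(y_j)]$ is antisymmetric. Its Taylor coefficient of $y_1^{\alpha_1}\cdots y_m^{\alpha_m}$ therefore vanishes unless the $\alpha_j$ are distinct. For the ball $B_r$ of radius $r\to0$, this gives $g(B_r)=O(r^{dm+2\sigma})$, while $\mu(B_r)\asymp r^d$. Thus $h\ge m+2\sigma/d$.

If $d=1$, then $\sigma=m(m-1)/2$. In general the $j$-th smallest degree is at least $j^{1/d}-1$, so
$$h\ \ge\ \frac{m+\sigma}d\ \ge\ \frac1d\sum_{j\le m}j^{1/d}\ \ge\ \frac{m^{1+1/d}}{d+1}. \qquad∎$$

### 3.2. Consequences for weak coherency

As in [10], let $\Phi^{(\varphi_r)}(\mathcal Q)$ denote the expected sum of a bounded function $\varphi_r$ over the $r$-tuples of distinct points of a process $\mathcal Q$. Call a random point process $\mathcal P_n$ on $X_n$ *unbiased* if $\mathbf E\,\Phi^{(\varphi_r)}(\mathcal P_n)=\Phi^{(\varphi_r)}(\mathcal P)$ for all $r$ and $\varphi_r$.

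**Proposition 3.4.** *An unbiased $\mathcal P_n$ exists if and only if $n\ge n^*$. It can then be chosen so that, for every statistic $F$ with $|F|\le1$ and every $\varepsilon>0$,*
$$\mathbf P\big(|\mathbf E_{\mathcal P_n}F-\mathbf E_{\mathcal P}F|\ge\varepsilon\big)\le2\exp\big(-\lfloor n/n^*\rfloor\,\varepsilon^2/2\big).$$

*Proof.* Suppose $\mathcal P_n$ is unbiased. The case $r=m+1$ shows that its samples have at most $m$ points. The case $r=m$ then shows that their averaged law is $\mathcal P$. Hence $n\ge n^*$.

Conversely, form $\lfloor n/n^*\rfloor$ disjoint blocks of $n^*$ data points, pick one uniformly, and apply an exact rule to it. Then $\mathbf E_{\mathcal P_n}F$ is an average of iid variables with mean $\mathbf E_{\mathcal P}F$, and Hoeffding's inequality applies. ∎

## 4. Exact subsampling of projection DPPs

The necessary condition for $n^*\le N$ is $g(E)\ge\mu(E)^N$ for all $E$. We show that a small margin makes it sufficient.

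**Theorem 4.1 (Detailed version of Theorem 1.1).** *Let $N\ge2$ be an integer and let $0<\varepsilon\le1/10$, with*
$$\varepsilon^3N\ge16\,m\log N. \tag{4.1}$$
*Suppose that every $E$ with $\mu(E)>0$ satisfies at least one of the following:*

*(a) $g(E)\ge\mu(E)^{(1-5\varepsilon)N}$;*

*(b) $\mu(E)<1-\varepsilon$ and $g(E)\ge N^m\mu(E)^N$.*

*Then $n^*\le N$.*

Condition (a) alone gives Theorem 1.1. Condition (b) will give the exact value of $n^*$ on the circle.

Fix a closed set $H\subseteq\mathcal X^m$ that is invariant under permutations of the coordinates. Call a tuple *admissible* if all its $m$-subtuples lie in $H$, and let $p_k$ be the probability that $(x_1,\dots,x_k)$ is admissible. Subtuples of admissible tuples are admissible, so $p_k$ is nonincreasing. The Loomis–Whitney inequality for product measures [5] moreover gives $p_{k+1}^k\le p_k^{k+1}$, so $p_k^{1/k}$ is nonincreasing too.

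Set
$$M=\lfloor(1-\varepsilon)N\rfloor,\qquad p=p_M,\qquad \ell=\frac{m\log N}{\varepsilon}.$$
Condition (4.1) forces $\log N\ge1$, and it implies
$$\ell\ge m/\varepsilon,\qquad \varepsilon^2N\ge16\ell,\qquad m+1\le\varepsilon N/8. \tag{4.2}$$

The proof rests on two propositions, both stated under the hypotheses of Theorem 4.1.

**Proposition 4.2.** *We have $1-\nu(H)\le(1+\varepsilon/2)(1-p)$ and $p\le\nu(H)+e^{-3\ell}$.*

**Proposition 4.3.** *If $p\le e^{-\ell}$, then $p_N\le\nu(H)$.*

*Proof of Theorem 4.1.* We first show that $p_N\le\nu(H)$ in all cases. Since $N/M\ge1+\varepsilon$ and $p^\varepsilon\le1-\varepsilon(1-p)$,
$$p_N\le p^{1+\varepsilon}\le p-\varepsilon p(1-p).$$

- If $p\ge1/2$, this gives $1-p_N\ge(1+\varepsilon/2)(1-p)\ge1-\nu(H)$.
- If $e^{-\ell}\le p\le1/2$, it gives $p_N\le p-\varepsilon e^{-\ell}/2\le p-e^{-3\ell}\le\nu(H)$. Here we used $e^{-2\ell}\le e^{-2/\varepsilon}\le\varepsilon/2$.
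- If $p\le e^{-\ell}$, we apply Proposition 4.3.

The relation "$y$ is an $m$-subtuple of $x$" is closed in $\mathcal X^m\times\mathcal X^N$. For closed $F\subseteq\mathcal X^N$, let $H_F$ be the set of $m$-subtuples of elements of $F$. Strassen's theorem [18, Theorem 11] says that the relation supports a coupling of $\nu$ and $\mu^{\otimes N}$ as soon as $\mu^{\otimes N}(F)\le\nu(H_F)$ for every such $F$.

The set $H_F$ is closed and symmetric, and every element of $F$ is admissible for it. Hence $\mu^{\otimes N}(F)\le p_N\le\nu(H_F)$. ∎

### 4.1. Two marriage lemmas for stable vectors

Let $\xi\in\mathbf N^I$ be stable, with generating polynomial $P$ and hole function $f$. For a *budget* $b\in\mathbf R_{\ge0}^I$, write $b(A)=\sum_{i\in A}b_i$, and let $\eta$ have independent $\mathrm{Poisson}(b_i)$ coordinates. We call $A$ *tight* if $f(A)=b(A)$.

A set $D\subseteq\mathbf N^I$ is a *down-set* if $a'\le a\in D$ implies $a'\in D$. We measure the failure of $\eta$ to dominate $\xi$ by the *defect*
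$$\operatorname{def}(\xi,b)=\sup_{D\text{ down-set}}\big[\mathbf P(\eta\in D)-\mathbf P(\xi\in D)\big]\in[0,1].$$
It vanishes when $\xi=0$. We bound it by two operations.

**Splitting.** Sections of down-sets are down-sets. Take $\eta$ independent of $\xi$, and compare both with $(\xi_A,\eta_{I\setminus A})$. This gives
$$\operatorname{def}(\xi,b)\le\operatorname{def}(\xi_A,b_A)+\max_a\operatorname{def}\big((\xi_{I\setminus A}\mid\xi_A=a),\,b_{I\setminus A}\big). \tag{4.3}$$
The conditioned vector has generating polynomial proportional to $\partial^aP|_{z_A=0}$. If $f(A)<\infty$, Lemma 2.1 shows that its hole function $f_a$ satisfies
$$f_a(B)\le f(A\cup B)-f(A),\qquad B\subseteq I\setminus A. \tag{4.4}$$

**Exploration.** Let $w:[0,\tau]\to[0,1]^I$ be a smooth nonincreasing path with $w(0)=\mathbf 1$ and $\pi(t):=P(w(t))>0$. Put
$$r_i(t)=-\frac{\dot w_i(t)\,\partial_iP(w(t))}{\pi(t)},\qquad b^t=b-\int_0^tr,$$
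and suppose that $b^\tau\ge0$. Note that $\dot\pi=-\pi\sum_ir_i$.

Let $\eta^t$ be Poisson with means $b^t$. Let $\xi^t$ and $\xi^{t,i}$ have generating polynomials proportional to $P(w(t)z)$ and $(\partial_iP)(w(t)z)$; the latter is needed only when $r_i(t)>0$. Both are stable. By Lemma 2.1, the hole function of $\xi^{t,i}$ is at most that of $\xi^t$.

For every $D$,
$$\begin{aligned}
\mathbf P(\xi\in D)&=\pi(\tau)\,\mathbf P(\xi^\tau\in D)+\sum_i\int_0^\tau\pi(t)r_i(t)\,\mathbf P(\xi^{t,i}+e_i\in D)\,dt,\\
\mathbf P(\eta\in D)&=\pi(\tau)\,\mathbf P(\eta^\tau\in D)+\sum_i\int_0^\tau\pi(t)r_i(t)\,\mathbf P(\eta^{t}+e_i\in D)\,dt.
\end{aligned} \tag{4.5}$$
To check these identities, integrate the $t$-derivatives of $P(w(t)z)$ and of $\pi(t)\exp\sum_ib_i^t(z_i-1)$, and compare coefficients. The two mixtures have the same weights, so bounds on the defects of their components average to a bound on $\operatorname{def}(\xi,b)$.

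In probabilistic terms, each point in cell $i$ is still hidden at time $t$ with probability $w_i(t)$. The first point of $\xi$ to be revealed is matched with a Poisson point.

**Lemma 4.4.** *If $f(A)\le b(A)$ for all $A\subseteq I$, then $\operatorname{def}(\xi,b)=0$.*

The condition is also necessary, since $\{a:a_A=0\}$ is a down-set.

*Proof.* We use induction on $|I|+\deg P$. The case $\deg P=0$ is trivial.

Suppose first that some $A$ with $\emptyset\ne A\ne I$ is tight. Then (4.4) gives $f_a(B)\le b(B)$, so both terms of (4.3) vanish by induction.

In general, fix $i\in I$ and explore along $w_i(t)=1-t$, keeping the other coordinates equal to $1$. We have $\pi(t)\ge e^{-f(\{i\})}$, so $b_i^t=b_i+\log\pi(t)\ge0$. For $A\ni i$, the hole function of $\xi^t$ at $A$ equals $f(A)+\log\pi(t)$, which is at most $b^t(A)$.

Let $\tau$ be the first time at which a nonempty $A\not\ni i$ is tight for $(\xi^t,b^t)$, and let $\tau=1$ if there is none. By continuity, $(\xi^t,b^t)$ satisfies the hypothesis for $t\le\tau$. So does $(\xi^{t,i},b^t)$, which has smaller degree and hence defect zero.

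At time $\tau$, either there is a nonempty proper tight set, or $\xi_i^\tau=0$. The first case was treated above. In the second, we apply (4.3) with $A=\{i\}$ and the induction hypothesis on $I\setminus\{i\}$. Thus $\operatorname{def}(\xi^\tau,b^\tau)=0$, and (4.5) concludes. ∎

For a projection DPP we have $f(I)=\infty$, so we need a version that only constrains small sets. Let $\mathcal F$ be a nonempty family of subsets of $I$, closed under taking subsets. Let $\partial\mathcal F$ consist of those $A\in\mathcal F$ for which $A\cup\{i\}\notin\mathcal F$ for some $i$. Write
$$\psi_k(s)=\mathbf P(\mathrm{Poisson}(s)<k).$$

**Lemma 4.5.** *Suppose that $\sum_i\xi_i=k$ almost surely, and let $s\ge0$. If $f(A)\le b(A)$ for $A\in\mathcal F$, and $f(A)\le b(A)-s$ for $A\in\partial\mathcal F$, then $\operatorname{def}(\xi,b)\le\psi_k(s)$.*

*Proof.* We use induction on $|I|+k$. The claim is trivial if $k=0$ or $s=0$, so assume both are positive. Then $\emptyset\notin\partial\mathcal F$, which means that all singletons belong to $\mathcal F$.

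Suppose first that a nonempty $A\in\mathcal F$ is tight. The first term of (4.3) vanishes by Lemma 4.4. Let $\mathcal F'=\{B\subseteq I\setminus A:A\cup B\in\mathcal F\}$. If $B\in\partial\mathcal F'$, then $A\cup B\in\partial\mathcal F$. By (4.4), each conditioned vector therefore satisfies the hypothesis with $\mathcal F'$ and the same $s$. Its total count is a constant $k'\le k$, so its defect is at most $\psi_{k'}(s)\le\psi_k(s)$.

In general, explore along $w(t)=e^{-t/k}\mathbf 1$. Since $P$ is homogeneous of degree $k$, we have $\pi(t)=e^{-t}$ and $\sum_ir_i=1$, and $\xi^t$ has the law of $\xi$.

Let $\tau$ be the first time in $[0,s]$ at which a nonempty set of $\mathcal F$ is tight, and let $\tau=s$ if there is none. Singletons belong to $\mathcal F$, so $b^\tau\ge0$. For $t\le\tau$, no set has lost more than $t$ of its budget. Hence $(\xi^t,b^t)$ and $(\xi^{t,i},b^t)$ satisfy the hypothesis with $s-t$ in place of $s$.

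By induction, $\operatorname{def}(\xi^{t,i},b^t)\le\psi_{k-1}(s-t)$. Also $\operatorname{def}(\xi^\tau,b^\tau)\le\psi_k(s-\tau)$, by the tight case or because $\tau=s$. Then (4.5) gives
$$\operatorname{def}(\xi,b)\le e^{-\tau}\psi_k(s-\tau)+\int_0^\tau e^{-t}\psi_{k-1}(s-t)\,dt=\psi_k(s).$$
The last equality follows by conditioning a unit-rate Poisson process on its first arrival. ∎

### 4.2. Large and moderate probabilities: proof of Proposition 4.2

Let $T=(1-3\varepsilon)N$, and let $Z\sim\mathrm{Poisson}(T)$ be independent of the data. By (4.2), $M-m\ge T+\varepsilon N$. The Poisson tail bound $\mathbf P(Z\ge T+u)\le e^{-u^2/(2(T+u))}$ gives
$$\mathbf P(Z>M-m)\le e^{-\varepsilon^2N/2}\le e^{-8\ell}. \tag{4.6}$$

**Discretization.** Partition $\mathcal X$ into finitely many cells $Q_i$ of diameter at most $\varrho$ and measure at most $\varepsilon/2$. We identify a set of indices with the union of its cells.

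Let $\xi$ be the cell counts of $\mathcal S$, and $\eta$ those of $(x_1,\dots,x_Z)$. Then $\eta$ is Poisson with budget $b(A)=T\mu(A)$. Let $D$ be the down-set of count vectors of admissible tuples, so that $\mathbf E\,p_Z\le\mathbf P(\eta\in D)$.

If $\xi\in D$, then $(y_1,\dots,y_m)$ is coordinatewise within $\varrho$ of a point of $H$. Since $H$ is closed,
$$\limsup_{\varrho\to0}\mathbf P(\xi\in D)\le\nu(H). \tag{4.7}$$

If $\mu(A)\le\varepsilon$, the complement of $A$ cannot satisfy (b), so it satisfies (a). Therefore
$$f(A)\le\frac{(1-5\varepsilon)N\mu(A)}{1-\varepsilon}\le(1-4\varepsilon)N\mu(A)=b(A)-\varepsilon N\mu(A). \tag{4.8}$$

**First inequality.** Delete each point of $\mathcal S$ independently with probability $1/N$, and let $\xi'$ be the remaining counts. The hole function of $\xi'$ is at most $\min(f(A),m\log N)$. This is at most $b(A)$ for every $A$: use (4.8) when $\mu(A)\le\varepsilon$, and $m\log N\le\varepsilon T$ otherwise.

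Lemma 4.4 now gives
$$\mathbf P(\eta\notin D)\ge\mathbf P(\xi'\notin D)\ge(1-m/N)\,\mathbf P(\xi\notin D).$$
Letting $\varrho\to0$, we obtain $\mathbf E[1-p_Z]\ge(1-m/N)(1-\nu(H))$.

It remains to return to a fixed number of points. For $k\le M$ we have $1-p_k\le1-p$. For $k>M$, a uniform choice of $M$ indices among $k$ contains $m$ given indices with probability $(M)_m/(k)_m$. Hence
$$1-p_k\le(1-p)\,\frac{(k)_m}{(M)_m}.$$
Moreover, $\mathbf E[(Z)_m\mathbf 1_{Z>M}]=T^m\,\mathbf P(Z>M-m)$ and $(M)_m\ge T^m$. With (4.6), this gives $\mathbf E[1-p_Z]\le(1+e^{-8\ell})(1-p)$.

Both $e^{-8\ell}$ and $m/N$ are at most $\varepsilon/8$, and $(1+\varepsilon/8)/(1-\varepsilon/8)\le1+\varepsilon/2$. The first inequality follows.

**Second inequality.** Let $\mathcal F=\{A:\mu(A)\le\varepsilon\}$. Sets in $\partial\mathcal F$ have measure greater than $\varepsilon/2$. By (4.8) and (4.2), Lemma 4.5 applies with $k=m$ and $s=8\ell$.

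Markov's inequality gives $\psi_m(s)\le2^m\,\mathbf E\,2^{-\mathrm{Poisson}(s)}=2^me^{-s/2}$. With (4.7), we obtain $\mathbf E\,p_Z\le\nu(H)+2^me^{-4\ell}$. Since $\ell\ge10m$,
$$p\le\mathbf E\,p_Z+\mathbf P(Z>M)\le\nu(H)+2^me^{-4\ell}+e^{-8\ell}\le\nu(H)+e^{-3\ell}. \qquad∎$$

### 4.3. Small probabilities: proof of Proposition 4.3

The hypotheses give $g(E)>0$ whenever $\mu(E)>0$. Thus $v(x_1)$ almost surely avoids any fixed proper subspace of $\mathbf C^m$, and $\Delta>0$ holds $\mu^{\otimes m}$-almost everywhere.

When $\Delta(y)>0$, write $v(x)=\sum_jc_j(x)v(y_j)$ and set
$$E_y=\{x:\ \max_j|c_j(x)|\le1\},\qquad \theta_y=\mu(E_y).$$
Hadamard's inequality gives
$$g(E_y)=\Delta(y)\det\int_{E_y}cc^*\,d\mu\ \le\ \Delta(y)\,\theta_y^m. \tag{4.9}$$

Suppose that $(x_1,\dots,x_N)$ is admissible, and let $y$ be an $m$-subtuple that maximizes $\Delta$. Then $y\in H$. The other $N-m$ points form an admissible tuple, and by Cramer's rule they all lie in $E_y$. Since $N-m\ge M$, a union bound over the indices of $y$ gives
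$$p_N\le\binom Nm\int_H\min\big(\theta_y^{N-m},\,p\big)\,d\mu^{\otimes m}(y).$$

We claim that the integrand is at most $N^{-m}\Delta(y)$. This is clear if $\theta_y=0$. If $E_y$ satisfies (b), then (4.9) gives $\theta_y^{N-m}\le N^{-m}\Delta(y)$. If $E_y$ satisfies (a), we use $p^\varepsilon\le e^{-\varepsilon\ell}=N^{-m}$ and (4.9):
$$\min\big(\theta_y^{N-m},p\big)\le\theta_y^{(1-\varepsilon)(N-m)}p^\varepsilon\le\theta_y^{(1-5\varepsilon)N-m}N^{-m}\le N^{-m}\Delta(y).$$
Therefore $p_N\le\frac1{m!}\int_H\Delta\,d\mu^{\otimes m}=\nu(H)$. ∎

### 4.4. Proof of Theorem 1.1

The lower bound is Proposition 3.2. For the upper bound, assume $h<\infty$ and put $C_0=10^6$. Define
$$N=\big\lceil h+C_0(h^{2/3}L^{1/3}+L)\big\rceil,\qquad\varepsilon=10\,(L/N)^{1/3}.$$
Then $\varepsilon\le1/10$. Since $m\le h$, we have $L\le h^2$ and $N\le4C_0h^2$, so $\log N\le31\log(2h)$. Hence $16m\log N\le496L\le\varepsilon^3N$, which is (4.1).

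Write $\rho=N-h$. Then
$$5\varepsilon N=50L^{1/3}N^{2/3}\le50L^{1/3}\big(h^{2/3}+\rho^{2/3}\big)\le50\big(C_0^{-1}+C_0^{-1/3}\big)\rho\le\rho.$$
Thus $(1-5\varepsilon)N\ge h$, every set satisfies (a), and Theorem 4.1 gives $n^*\le N$. Finally, $h/(m\log2m)\to\infty$ implies $L/h\to0$. ∎

## 5. Orthogonal polynomial ensembles over $[-1,1]^d$

Let $\mu$ be uniform on $[-1,1]^d$, as in the coreset experiment of [10, Section 5]. Let $\mathcal A\subset\mathbf N^d$ be a down-set of size $m$; initial segments of the graded lexical order are examples. Let $\mathcal K$ be the projection onto the span of the monomials $x^\alpha$, $\alpha\in\mathcal A$.

**Theorem 5.1.** *In this setting,*
$$h=\sum_{\alpha\in\mathcal A}\prod_{j=1}^d(2\alpha_j+1),$$
*and $n^*/h\to1$ as $m\to\infty$ with $d$ fixed. If $\mathcal A=\{0,\dots,k-1\}^d$, then*
$$m^2\le n^*\le m^2+O\big(m^{5/3}(\log 2m)^{1/3}\big).$$

We rescale the cube to $[0,1]^d$. An orthonormal basis of the span is given by the tensor products $L_\alpha$, $\alpha\in\mathcal A$, of normalized Legendre polynomials. Let $\prec$ be the lexicographic order. The following lemma iterates a contraction argument that goes back to Pólya.

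**Lemma 5.2.** *Let $q=L_\alpha+\sum_{\beta\prec\alpha}c_\beta L_\beta$ be a real polynomial, and let $0\le w\le1$ on $[0,1]^d$. Then*
$$\int q^2w\ \ge\ \Big(\int w\Big)^{\prod_j(2\alpha_j+1)}.$$

*Proof.* Let $d=1$ first, and assume $s=\int w>0$. Extend $w$ by zero and put $F(x)=\int_{-\infty}^xw$, which is $1$-Lipschitz. If $q$ has leading coefficient $\gamma$ and roots $z_j$, then for real $x$,
$$|q(x)|\ge|\gamma|\prod_j|x-\operatorname{Re}z_j|\ge|\gamma|\prod_j|F(x)-F(\operatorname{Re}z_j)|.$$
The substitution $F(x)=su$ gives $\int q^2w\ge s^{2\alpha+1}\int_0^1\tilde q^2$, where $\tilde q$ has the same leading term as $L_\alpha$. By orthogonality, $\int_0^1\tilde q^2\ge1$.

For $d\ge2$, write $x=(x_1,x')$. Then $q=L_{\alpha_1}(x_1)\,q_1(x')$ plus terms of lower degree in $x_1$, where $q_1$ has the form in the statement with index $(\alpha_2,\dots,\alpha_d)$. Put $W(x')=\int w\,dx_1$. The one-dimensional case gives
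$$\int q^2w\ge\int q_1^2\,W^{2\alpha_1+1}.$$
We conclude by induction on $d$ and by Jensen's inequality $\int W^{2\alpha_1+1}\ge(\int w)^{2\alpha_1+1}$. ∎

*Proof of Theorem 5.1.* Let $\kappa$ denote the sum in the statement. The Gram determinant $g(E)$ is the product, over $\alpha\in\mathcal A$, of the squared $L^2(E)$-distances from $L_\alpha$ to the span of its $\prec$-predecessors in $\mathcal A$. Lemma 5.2 with $w=\mathbf 1_E$ gives $g(E)\ge\mu(E)^\kappa$, so $h\le\kappa$.

Conversely, $\kappa$ is the value of $\mathcal K(x,x)$ at a corner of the cube. For any $A$,
$$g(A^c)=\det(\mathrm{Id}-G_A)\le\exp\Big(-\int_A\mathcal K(x,x)\,d\mu\Big).$$
Shrinking $A$ to that corner gives $h\ge\kappa$.

The remaining claims follow from Theorem 1.1, Proposition 3.3 and the identity $\sum_{a<k}(2a+1)=k^2$. ∎

## 6. Harmonic ensembles

### 6.1. The exact threshold on the circle

Let $\mu$ be uniform on $\mathbf R/\mathbf Z$, and let $\phi_k(x)=e^{2\pi\mathrm ikx}$ for $1\le k\le m$. This is the circular unitary ensemble, the eigenvalue process of an $m\times m$ Haar unitary matrix. For odd $m$ it is also the harmonic ensemble of the circle. Here
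$$\Delta(y)=\prod_{j\ne k}2\sin\big(\pi\operatorname{dist}(y_j,y_k)\big).$$

**Theorem 6.1.** *For the circular unitary ensemble and uniform data, $h=m^2$ for every $m$, and $n^*=m^2$ for every $m\ge10^9$.*

*Proof.* Proposition 3.3 gives $n^*\ge h\ge m^2$. We claim that every $E$ of measure $s>0$ satisfies
$$g(E)\ \ge\ s^{m^2}\exp\Big(\frac{(1-s^2)(m^2-1)}{12}\Big), \tag{6.1}$$
which implies $h=m^2$.

The map $F(y)=\mu(E\cap[0,y])/s$ sends the circle to itself. It is $(1/s)$-Lipschitz and pushes $\mathbf 1_E\,\mu$ forward to $s\mu$. Put $z_j=F(y_j)$ and $\beta_{jk}=\pi\operatorname{dist}(z_j,z_k)\in[0,\pi/2]$.

The power series of $-\log(\sin\beta/\beta)$ starts with $\beta^2/6$ and has nonnegative coefficients. Hence
$$\sin\big(\pi\operatorname{dist}(y_j,y_k)\big)\ge\sin(s\beta_{jk})\ge s\,\sin\beta_{jk}\,\exp\Big(\frac{1-s^2}6\sin^2\beta_{jk}\Big).$$
Multiplying over $j\ne k$ and changing variables gives
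$$g(E)\ge s^{m^2}\,\mathbf E_{z\sim\nu}\exp\Big(\frac{1-s^2}6\sum_{j\ne k}\sin^2\beta_{jk}\Big).$$
The sum equals $\frac12\big(m^2-|\sum_je^{2\pi\mathrm iz_j}|^2\big)$. Its mean is $(m^2-1)/2$, because $\mathbf E|\operatorname{tr}U|^2=1$ for a Haar unitary $U$. Jensen's inequality gives (6.1).

Now take $N=m^2$ and $\varepsilon=1/100$. Condition (4.1) reads $m\ge3.2\cdot10^7\log m$, which holds for $m\ge10^9$.

- If $s\ge1/2$, then $1-s^2\ge\log(1/s)$. So (6.1) gives $g(E)\ge s^{N-(N-1)/12}\ge s^{19N/20}$, which is (a).
- If $s<1/2$, the exponential factor in (6.1) is at least $e^{(N-1)/16}\ge N^m$, which gives (b).

Theorem 4.1 yields $n^*\le m^2$. ∎

### 6.2. Compact manifolds

Let $\mathcal X$ be a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary, with normalized volume $\omega$. Let $u_1,\dots,u_m$ be real orthonormal Laplace–Beltrami eigenfunctions for the $m$ smallest eigenvalues $\lambda_1^2\le\dots\le\lambda_m^2$.

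Suppose that $d\mu/d\omega$ is bounded above and below by positive constants; we assume no other regularity. As in [10, Section 6], the harmonic ensemble corresponds to $\phi_k=u_k\,(d\mu/d\omega)^{-1/2}$.

In this subsection and in the appendix, $C$ depends only on the manifold and on the two density bounds, and may change from line to line.

**Theorem 6.2.** *For the harmonic ensemble in this setting,*
$$\frac{m^{1+1/d}}{d+1}\le h\le n^*\le C\,m^{1+1/d},$$
*and $n^*/h\to1$ as $m\to\infty$.*

Put $\lambda=\max(1,\lambda_m)$. We use the following Remez inequality, proved in Appendix A.

**Lemma 6.3.** *If $u$ lies in the real span of $u_1,\dots,u_m$ and $\|u\|_{L^2(\omega)}=1$, then $\int_Eu^2\,d\omega\ge(\mu(E)/2)^{C\lambda}$ for every $E$.*

*Proof of Theorem 6.2.* The lower bound is Proposition 3.3. By Theorem 1.1, it remains to show that $h\le Cm^{1+1/d}$.

The Weyl law and its local form [8] give $\lambda\le Cm^{1/d}$ and $\sum_{k\le m}u_k(x)^2\le Cm$. By Lemma 6.3, every eigenvalue $\gamma$ of $G_E$ lies in $[(\mu(E)/2)^{C\lambda},1]$.

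If $\mu(E)\le1/2$, this gives $g(E)\ge\mu(E)^{Cm\lambda}$ directly.

If $\mu(E)>1/2$, then $\gamma\ge e^{-C\lambda}$, and convexity gives $-\log\gamma\le C\lambda(1-\gamma)$. Summing over the eigenvalues,
$$-\log g(E)\le C\lambda\operatorname{tr}G_{E^c}\le Cm\lambda\,\mu(E^c)\le Cm\lambda\log\frac1{\mu(E)}.$$
The two cases together give $h\le Cm\lambda\le Cm^{1+1/d}$. ∎

## 7. Discussion and perspectives

For a projection DPP and a known data distribution, the bias of a discrete-to-continuous approximation can be removed at a finite sample size precisely when $h$ is finite. Among smooth kernels in dimension $d$, harmonic ensembles achieve the smallest possible order, $m^{1+1/d}$. The polynomial ensemble on the cube costs more when $d\ge2$, because uniform data rarely come close to the corners.

**The second-order term.** The identity $n^*=\lceil h\rceil$ can fail. Let $\mu$ be uniform on the unit disc of $\mathbf C$, with $\phi_1=1$ and $\phi_2=\sqrt2\,z$. If $z_E$ is the barycenter of $E$, then
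$$g(E)=2\mu(E)\int_E|z-z_E|^2\,d\mu\ge\mu(E)^3,$$
with equality for discs. Hence $h=3$.

An exact rule with $n=3$ would make the events $\{\mathcal S\subseteq E\}$ and $\{X_3\subseteq E\}$ coincide almost surely, simultaneously for all discs $E\subseteq\mathcal X$ with rational center and radius. This is impossible when the data are close to the vertices of a small equilateral triangle around the origin, since any two of them then lie in such a disc that misses the third. So $n^*\ge4$. We do not know the true order of $n^*-h$ in general.

**Small unitary groups.** We did not optimize the threshold $10^9$ in Theorem 6.1. We expect that $n^*=m^2$ for every $m$, as on the interval, and a direct construction would be of interest.

**Algorithms and unknown distributions.** Strassen's theorem gives existence only. It remains open whether an efficient rule attains $(1+o(1))h$, and whether a discrete DPP with a kernel determined by the data can do so. The constructions of [10] also handle unknown densities and manifolds. Our lower bounds apply to that setting, but our upper bounds do not.

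## Appendix A. Proof of Lemma 6.3

We use three published results. The first concerns sums of eigenfunctions.

1. **[11, Theorem 14.6].** For a nonempty open set $O\subseteq\mathcal X$ and $u$ as in the lemma, $\|u\|_{L^2(O)}\ge e^{-C_O\lambda}$.

The other two concern a solution $U$ of $\operatorname{div}(A\nabla U)=0$ in a domain of $\mathbf R^{d+1}$, where $A$ is symmetric, uniformly elliptic and Lipschitz. Their constants do not depend on $U$. For a ball $B$, put $\mathcal N(B)=\log\big(\sup_{2B}|\nabla U|/\sup_B|\nabla U|\big)$.

2. **[14, equation (20)].** If $B$ has radius at most $1$, $2B$ lies in the domain and $t\le1/2$, then $\mathcal N(tB)\le C\mathcal N(B)+C$.

3. **[14, Lemmas 5.2 and 5.3].** Let $Q$ be a fixed cube with $20(d+1)Q$ in the domain, and let $\Lambda\ge1$. Suppose that
$$\sup_{B(z,10(d+1)r)}|\nabla U|\le e^\Lambda\sup_{B(z,r)}|\nabla U|$$
for all $z\in Q$ and all $r$ up to the side length of $Q$. Then, for $a>0$, the set
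$$\Big\{z\in\tfrac12Q:\ |\nabla U(z)|<e^{-a}\sup_Q|\nabla U|\Big\}$$
has $d$-dimensional Hausdorff content at most $Ce^{-a/(C\Lambda)}$.

Write $u=\sum_kc_ku_k$ and, as in [3], set
$$U(x,t)=\sum_kc_k\,u_k(x)\,\frac{\sinh(\lambda_kt)}{\lambda_k},$$
where the fraction equals $t$ if $\lambda_k=0$. This function is harmonic on $\mathcal X\times\mathbf R$, so in charts it solves an equation of the above form. We have $|\nabla U(x,0)|=|u(x)|$. Sobolev embedding gives $|\nabla U|\le e^{C\lambda}$ for $|t|\le1$.

Cover $\mathcal X\times\{0\}$ by finitely many cubes $\frac12Q$ centered on $\{t=0\}$. Choose them so small that each $100(d+1)Q$ lies compactly inside the product of a chart with $(-1,1)$. By result 1, $\sup_Q|\nabla U|\ge e^{-C\lambda}$ for each cube.

Let $Q$ have side length $s$, and let $z\in Q$. The ball $B=B(z,20(d+1)s)$ contains $Q$, so $\mathcal N(B)\le C\lambda$. By result 2, the same bound holds for all concentric balls of radius at most $10(d+1)s$. A bounded number of doublings then verifies the hypothesis of result 3 with $\Lambda=C\lambda$.

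On the hyperplane $\{t=0\}$, Lebesgue measure is bounded by a constant times the $d$-dimensional Hausdorff content. Summing over the cubes gives
$$\mu\big\{|u|<e^{-a-C\lambda}\big\}\le Ce^{-a/(C\lambda)},\qquad a>0.$$
For $\mu(E)>0$, take $a=C\lambda\log(2C/\mu(E))$. The exceptional set then has measure at most $\mu(E)/2$, and so
$$\int_Eu^2\,d\mu\ \ge\ \frac{\mu(E)}2\,e^{-2a-2C\lambda}.$$
Since $\mu$ and $\omega$ are comparable, enlarging $C$ gives the lemma. ∎
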